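\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\rwd}{\mathrm{Rwd}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathrm{clip}}

\title{Multi-Scale Price Experiments for Blind Network Revenue Management\\ under an Inexact Demand Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal regret of network revenue management with unknown nonparametric demand when the usual assumptions hold only approximately. For $N$ products and $T$ periods, \citet{MW24} obtain regret $\widetilde O(N^{3.25}\sqrt T)$ if demand follows one smooth curve with strongly concave revenue in every period and the consumption matrix has full row rank. We allow any consumption matrix and any sequence of demand curves, and let $V$ be the total deviation of this sequence from such a curve. One policy, which does not know $V$, has regret
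\[
O\Big(N\sqrt T+V\sqrt{1+N/\ln\big(2+V^2/(NT)\big)}\Big)
\]
with up to $e^{O(N)}$ resources. No logarithmic factor is hidden. Capped at $T$, this rate is optimal for all $N$, $T$ and $V$, even among policies that know $V$. The policy runs random price experiments at all scales at once and uses the finest scale that agrees with the coarser ones. Randomization is needed: deterministic policies with $\widetilde O(\sqrt T)$ regret in the exact model can have linear regret at $V=\widetilde O(T^{3/4})$.
\end{abstract}

\section{Introduction}

In price-based \emph{network revenue management} (NRM), a seller offers $N$ products made from $M$ resources over $T$ periods. In period $t$ she posts prices $p_t$, sells quantities $y_t$, earns $\langle p_t,y_t\rangle$ and uses $Ay_t$ from a stock that is never refilled. The problem is called \emph{blind} when the curve that maps prices to expected demand must be learned from sales \citep{BZ12}.

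Estimating a nonparametric curve everywhere is costly in high dimension \citep{BZ12,CJD19}. A second approach uses the concavity of revenue in the demand rates. It gave regret $\widetilde O(T^{4/5})$ in \citet{CS23}, $\widetilde O(N^{3.5}\sqrt T)$ plus lower-order terms in \citet{MW21}, and $\widetilde O(N^{3.25}\sqrt T)$ for the primal-dual algorithm PD-NRM in Theorem~1 of \citet{MW24}. The last is the best published bound we know for this model.

These guarantees require the same well-behaved curve to govern every period. Actual demand has small jumps at round prices, seasonal shifts and occasional unusual customers. We strengthen the theorem of \citet{MW24} so that it covers all such departures, and we find exactly what they cost. The next two subsections explain the ideas informally.

\subsection{Price experiments at a single scale}

A perturbation of radius $u$ around the optimal price loses about $u^2$ per period. Policies with $\sqrt T$ regret therefore estimate gradients at radius $u\approx T^{-1/4}$. If mean demand is off by $\varepsilon$, the gradient is off by about $\varepsilon/u$, and the resulting price loses about $\varepsilon^2\sqrt T$ per period. A model error as small as $T^{-1/4}$ then causes linear regret. A larger radius would remove this problem, but the right radius depends on $\varepsilon$, which is unknown and changes over time.

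\subsection{Price experiments at all scales}

Wide experiments are expensive, but few of them are needed. We run each radius with a probability that keeps the total cost comparable to that of the smallest radius. Because the choice is random, a deviation of demand cannot be aimed at the rare wide experiments. Each radius yields a convex set of plausible gradients. We intersect these sets from the widest radius down, and stop before the intersection becomes empty.

The dimension also matters. A random direction sees only a $1/\sqrt N$ fraction of a gradient, so model error is amplified by $\sqrt N$. Among $Ne^{\Theta(q)}$ directions, however, many see a $\sqrt{q/N}$ fraction. Wider radii can afford more directions, and we test a gradient on the directions that it fits worst. This produces the logarithm in the denominator of our bound.

\subsection{Summary of our contributions}

Define
\begin{equation}\label{eq:rate}
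\mathcal R(N,T,V):=N\sqrt T+V\sqrt{1+\frac{N}{\ln\big(2+V^2/(NT)\big)}}.
\end{equation}

\noindent\textbf{A regret bound for every level of model error.} Our policy, \emph{Multi-Scale NRM} (MS-NRM), has regret $O(\mathcal R(N,T,V))$, where $V$ is the unknown total deviation of demand from a well-behaved curve (Theorem~\ref{thm:upper}). The setting of \citet{MW24} is $V=0$. There the bound is $O(N\sqrt T)$, and it needs neither $M\le N$ nor full row rank, a case that they left open. The same order of regret survives $O(\sqrt{NT})$ periods of arbitrary demand.

\medskip
\noindent\textbf{Matching lower bounds.} No policy improves on $\min\{T,\mathcal R(N,T,V)\}$ by more than a constant factor, for any $N$, $T$ and $V$ (Theorem~\ref{thm:lower}). Thus not knowing $V$ costs only a constant factor. We also show that no deterministic policy, PD-NRM included, has our guarantee (Proposition~\ref{prop:det}).

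\subsection{Other related works}

The closest work on robust pricing is \citet{CW23}, who treat one product with an inventory constraint and an unknown fraction of outlier customers. \citet{BLM23} allow corrupted inputs in resource allocation when each request is seen before the decision. We know of no earlier guarantee of this kind for nonparametric blind NRM.

Corruption in multi-armed bandits was introduced by \citet{LMP18}. From \citet{GKT19} we take the idea of randomized epochs that discard old data. In linear bandits, the $\sqrt N$ amplification of model error and its trade-off with the number of queries appear in \citet{LSW20}, and \citet{LTWW24} obtain rates of the form $N\sqrt T+\sqrt NV$ up to logarithms. Optimization of approximately convex functions is studied by \citet{SV15} and \citet{RL16}; see also \citet{L26} on admissible noise. Convex bandit methods give $\widetilde O(N\sqrt T)$ regret for smooth strongly convex losses with an interior optimum \citep{I20}, and $\widetilde O(N^{3/2}\sqrt T)$ in general \citep{BJLR26}. They need convexity in the action and have no inventory. Our objective is nonparametric and need not be concave in price, and our feasible price set is unknown.

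Several tools are borrowed. The choice of scale follows \citet{L90}. The use of many random directions follows the random polytopes of \citet{G89}. The price update is a prox-linear step \citep{DL18}, analyzed along segments in demand space as in work on hidden convexity \citep{FHH24}. Pairing prices to cancel first-order errors in consumption is in the spirit of the demand balancing of \citet{MW24}. The $N\sqrt T$ term of the lower bound adapts \citet{S13}, and the stationary construction uses the flattening idea of \citet{SV15}. The lazily updated environment that gives the sharp logarithm is modeled on \citet{HR10}.

\section{Problem Formulation and Assumptions}

Prices lie in $\mP=[\underline p,\overline p]^N\subset\R_+^N$. The known matrix $A\in\R_+^{M\times N}$ has rows $a_j$, and resource $j$ starts with stock $\gamma_jT$, where $\gamma_j>0$. We write $\|\cdot\|$ for the Euclidean norm.

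In period $t$ the environment first picks a measurable curve $D_t:\mP\to\R_+^N$, which the seller does not see. The choice may depend on the whole past. The seller then draws $p_t$ and observes $y_t\in\R_+^N$, whose conditional mean given everything so far is $D_t(p_t)$. We impose no continuity or concavity on $D_t$.

\subsection{Admissible policy and rewards}

A policy is admissible if it chooses $p_t$, or closes sales for the period, using only past observations and its own randomness. As in \citet{MW24}, all sales end after the first period in which some resource is depleted. Let $\rwd(\pi)$ be the expected revenue of $\pi$, and let
\[
\reg(\pi):=\sup_{\pi'}\rwd(\pi')-\rwd(\pi),
\]
where $\pi'$ ranges over admissible policies and may be tailored to the environment.

Let $B_r$ bound the revenue of one period. We normalize revenue and consumption as
\[
z_{t0}=\langle p_t,y_t\rangle/B_r,\qquad z_{tj}=\langle a_j,y_t\rangle/\gamma_j\quad(j\in[M]).
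\]
Fix an unknown \emph{reference curve} $D:\mP\to\R_+^N$. Put $f(p)=\langle p,D(p)\rangle$, $h_0=f/B_r$ and $h_j=\langle a_j,D\rangle/\gamma_j$. Define $h_{tj}$ from $D_t$ in the same way.

\begin{definition}[deviation budget]
Let $\varepsilon_t=\max_{0\le j\le M}\sup_{p\in\mP}|h_{tj}(p)-h_j(p)|$. The environment has budget $V$ if $\E\sum_{t\le T}\varepsilon_t\le V$ under every policy.
\end{definition}

A fixed curve at distance $\varepsilon$ from $D$ has budget $\varepsilon T$. Under the next assumption, $k$ periods of arbitrary demand have budget $Bk$.

\subsection{Assumptions}

\begin{assumption}[Bounded outcomes]\label{as:bdd}
For some $B\ge1$, we have $z_{t0},h_0\in[0,1]$ and $z_{tj},h_j\in[0,B]$ for $j\in[M]$.
\end{assumption}

\begin{assumption}[Smoothness of the reference curve]\label{as:smooth}
For $0\le j\le M$, the gradient $\nabla h_j$ is $L$-Lipschitz on $\mP$ and $\|\nabla h_j\|\le G$.
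\end{assumption}

\begin{assumption}[Concavity in the demand rates]\label{as:conc}
The image $D(\mP)$ is convex and $\|D(p)-D(p')\|\ge\sigma_D\|p-p'\|$. The function $\phi(d)=\langle d,D^{-1}(d)\rangle$ is $\sigma_\phi$-strongly concave. Here $\sigma_D,\sigma_\phi>0$.
\end{assumption}

These conditions hold in the setting of \citet{MW24}, who also work with a Lipschitz inverse and a convex set of demand rates. In their notation one can take
\[
G=\frac{B_f}{B_r}\vee\frac{B_AB_D}{\gamma_{\min}},\qquad
L=\frac{B_f}{B_r}\vee\frac{B_AL_D}{\gamma_{\min}},\qquad
B=1\vee\frac{B_A\min\{B_r/\underline p,\ \overline d\sqrt N\}}{\gamma_{\min}},
\]
since $\underline p\|y_t\|_1\le B_r$. We assume nothing about the rank of $A$. One more condition concerns the fluid solution and is stated next.

\section{Fluid Approximation and the Penalized Problem}\label{sec:fluid}

\subsection{Fluid approximation}

The fluid problem of the reference curve is $\max\{\phi(d):d\in D(\mP),\ Ad\le\gamma\}$ \citep{GvR97}. Let $d^*=D(p^*)$ be its solution.

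\begin{assumption}[Fluid solution]\label{as:fluid}
We have $p^*\in[\underline p+2b,\overline p-2b]^N$ for some $b>0$. There is a multiplier $\lambda^*\in\R_+^M$ such that $\phi(d)-\langle\lambda^*,Ad-\gamma\rangle\le\phi(d^*)$ on $D(\mP)$ and $\langle\lambda^*,\gamma\rangle\le\phi(d^*)$.
\end{assumption}

The margin $b$ and the multiplier are supplied by Assumption~5 and Lemma~1 of \citet{MW24}. The last inequality is implicit in their use of $T\phi(d^*)$ as an upper bound on revenue. Indeed, in their setting $\langle\lambda^*,\gamma\rangle=\langle\nabla\phi(d^*),d^*\rangle$. If this exceeded $\phi(d^*)$, selling at a slightly larger multiple of $d^*$ until stock ran out would beat $T\phi(d^*)$ by $\Omega(T)$. The inequality holds whenever the Jacobian of $D$ has a negative definite symmetric part.

\begin{proposition}\label{prop:fluid}
In an environment with budget $V$, every admissible policy earns at most $Tf(p^*)+B_r(2V+B)$.
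\end{proposition}

\subsection{Penalized problem}

We handle inventory with an exact penalty. For $w\in\R^{M+1}$ and $h=(h_0,\dots,h_M)$, define
\[
\Psi(w)=w_0-2\max_{j\in[M]}(w_j-1)_+,\qquad \Delta(p)=h_0(p^*)-\Psi(h(p)).
\]
The function $\Psi$ is concave and $3$-Lipschitz in $\|\cdot\|_\infty$. Let $\mu=\min\{\sigma_\phi\sigma_D^2/B_r,\,L\}$. The next lemma shows that the gap $\Delta$ controls both lost revenue and excess consumption, and that a short step reduces it.

\begin{lemma}\label{lem:gap}
For every $p\in\mP$ the following hold.
\begin{enumerate}
\item Each of $h_0(p^*)-h_0(p)$, $\max_{j\in[M]}(h_j(p)-1)$ and $\frac\mu2\|p-p^*\|^2$ is at most $\Delta(p)$. Moreover $\Delta(p)\le18G^2/\mu$.
\item For each $\alpha\in[0,1]$ there is $p_\alpha\in\mP$ with $\Delta(p_\alpha)\le(1-\alpha)\Delta(p)$ and $\|p_\alpha-p\|^2\le2\alpha^2\Delta(p)/\mu$.
\end{enumerate}
\end{lemma}

The policy knows $B_r,B,G,L,\mu$ and $b$. From now on $C$ denotes a constant, possibly different at each use, that is bounded by a fixed polynomial in the four ratios
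\begin{equation}\label{eq:ratios}
\frac L\mu,\qquad\frac{G^2}L,\qquad\frac1{NLb^2},\qquad\frac{\overline p-\underline p}b .
\end{equation}
These are $O(1)$ under the convention of \citet{MW24}, who treat regularity parameters as constants. They are also $O(1)$ in the choice model of Section~\ref{sec:lower}, where each product has a market share of order $1/N$.

\section{Algorithm Design and Theoretical Results}\label{sec:alg}

MS-NRM works in epochs of geometrically growing length. In each epoch the sub-routine \textsc{ScaleEst} experiments around the current price $c$ and returns affine models of $h_0,\dots,h_M$. One convex program then gives the next price. Table~\ref{tab} lists the parameters. None of them depends on $V$.

\begin{table}[ht]
\centering
\caption{Parameters for an epoch of length $n$, with $\bar N=N+\lceil\ln M\rceil$ and $i\ge1$.}\label{tab}
\smallskip
\begin{tabular}{lll}
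\toprule
Parameter&Value&Role\\
\midrule
$\delta$&$2^8B\sqrt{N\bar N/n}$&base accuracy\\
$\delta_i$&$32^i\delta$&accuracy of level $i$\\
$I$&$\#\{i\ge1:\delta_i\le1\wedge NLb^2\}$&number of levels\\
$u_i$&$\sqrt{\delta_i/L}$&radius of level $i$\\
$\nu_i$&$64^{-i}$, with $\nu_0=1-\sum_{i=1}^I\nu_i$&probability of level $i$\\
$q_i$&$i\wedge N$&richness of the design\\
$k_i$&$6\bar Ni$&number of residuals tested\\
$m_i$&$2^{13}8^{q_i}k_i$&number of directions\\
$n_i$&$n\nu_i/m_i$&expected uses of a direction\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gradient estimation at multiple scales}\label{sec:est}

For $0<u\le\sqrt Nb$, define a set of perturbations and its dual norm by
\[
K_u=\{w:\|w\|\le u,\ \|w\|_\infty\le b\},\qquad \|v\|_u^*=\max_{w\in K_u}\langle v,w\rangle .
\]
Let $\theta_u(X)\in K_u$ be obtained by clipping each coordinate of $X$ to $[-b,b]$ and then projecting onto the ball of radius $u$. A \emph{random direction of radius $u$} is $\theta_u(X)$ with $X\sim\mathcal N(0,(u^2/N)\mathrm{Id})$. With probability of order $e^{-q}$, it sees a $\sqrt{q/N}$ fraction of any given vector.

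\begin{lemma}\label{lem:dir}
Let $\theta$ be a random direction of radius $u\le\sqrt Nb$. For all $v\in\R^N$ and $q\in[N]$,
\[
\Pr\Big(\langle v,\theta\rangle\ge\tfrac1{18}\sqrt{q/N}\,\|v\|_u^*\Big)\ge e^{-q}/64 .
\]
\end{lemma}

To keep prices feasible, let $x(\theta)$ be the point nearest to $c$ such that both $x(\theta)\pm\theta$ lie in $\mP$. It is found by clipping each coordinate of $c$. Let $\|a\|_{(k)}$ be the average of the $k$ largest absolute entries of a vector $a$. This is a norm.

\begin{algorithm}[ht]
\caption{Gradient estimation at multiple scales}\label{alg:est}
\begin{algorithmic}[1]
\Function{ScaleEst}{$c,n$}
\State For each $i\in[I]$ draw independent random directions $\theta_{i1},\dots,\theta_{im_i}$ of radius $u_i$;
\For{each of the next $n$ periods $t$}
\State Draw $i_t\in\{0,\dots,I\}$ with probabilities $\nu_i$; if $i_t=0$, post $c$;
\State Otherwise draw $l_t\in[m_{i_t}]$ and $\sigma_t\in\{\pm1\}$ uniformly, and post $x(\theta_{i_tl_t})+\sigma_t\theta_{i_tl_t}$;
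\EndFor
\For{$j=0,\dots,M$}
\State $\hat h_j\gets(n\nu_0)^{-1}\sum_{t:\,i_t=0}z_{tj}$ and $Y_{jil}\gets n_i^{-1}\sum_{t:\,(i_t,l_t)=(i,l)}\sigma_tz_{tj}$;
\State $S_{ji}\gets\big\{g:\ \|(Y_{jil}-\langle g,\theta_{il}\rangle)_{l\le m_i}\|_{(k_i)}\le24\sqrt{q_i/N}\,\delta_i\big\}$ for $i\in[I]$;
\State Find the least $i\in[I+1]$ such that $\{g:\|g\|\le G\}\cap\bigcap_{i\le i'\le I}S_{ji'}\neq\emptyset$;
\State Let $\hat g_j$ be a point of this intersection;
\EndFor
\State\Return $(\hat h_j,\hat g_j)_{j=0}^M$;
\EndFunction
\end{algorithmic}
\end{algorithm}

Two lemmas describe Algorithm~\ref{alg:est}. Expectations in both are conditional on the history before the call. The first bounds the estimation error for every $q$ at once, and is the main step of the analysis.

\begin{lemma}\label{lem:est}
Let $\bar\varepsilon$ be the average of $\varepsilon_t$ over the $n$ periods. There is a random variable $\mathcal E\ge0$ such that
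\begin{equation}\label{eq:model}
|\hat h_j+\langle\hat g_j,p-c\rangle-h_j(p)|\le\mathcal E+L\|p-c\|^2\qquad\text{for all }p\in\mP,\ 0\le j\le M,
\end{equation}
and $\E\mathcal E\le C\big(32^q\delta+\sqrt{N/q}\;\E\bar\varepsilon\big)$ for every $q\in[N]$.
\end{lemma}

The second says that the experiments barely change mean revenue and consumption.

\begin{lemma}\label{lem:cost}
There is $\zeta\ge0$, determined by $c$ and the directions, with $\E\zeta\le C(\delta+\Delta(c))$ and the following property. In each period of the call and for each $j$, the mean of $h_j(p_t)$ over $(i_t,l_t,\sigma_t)$ is within $\zeta$ of $h_j(c)$.
\end{lemma}

\subsection{Price optimization and the main algorithm}

Algorithm~\ref{alg:main} puts the affine models into $\Psi$ and takes a proximal step.

\begin{algorithm}[ht]
\caption{MS-NRM}\label{alg:main}
\begin{algorithmic}[1]
\State Take any $c_0\in\mP$ and set $\omega=\mu/(96L)$;
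\For{$s=0,1,\dots$ until the horizon ends}
\State $(\hat h_j,\hat g_j)_{j}\gets\textsc{ScaleEst}(c_s,T_s)$ with $T_s=\lceil(1+\omega)^s\rceil$;
\State $c_{s+1}\gets\arg\max_{p\in\mP}\ \Psi\big((\hat h_j+\langle\hat g_j,p-c_s\rangle)_{j=0}^M\big)-3L\|p-c_s\|^2$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
If \eqref{eq:model} holds in epoch $s$ with $\mathcal E=\mathcal E_s$, then $\Delta(c_{s+1})\le(1-2\omega)\Delta(c_s)+6\mathcal E_s$.
\end{lemma}

This contraction holds from every starting price and is faster than the growth of the epochs. The policy therefore recovers from a badly distorted epoch without having to detect it.

\section{Regret Analysis}\label{sec:regret}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:bdd}--\ref{as:fluid} hold and the environment has budget $V$. Then the regret of MS-NRM is at most
\begin{equation}\label{eq:var}
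CB_r\min_{q\in[N]}\Big\{32^qB\sqrt{N\bar NT}+V\sqrt{N/q}\Big\}.
\end{equation}
Consequently it is at most $CB_r\,\mathcal R(N,\,B^2\bar NT/N,\,V)$.
\end{theorem}

When $B=O(1)$ and $\ln M=O(N)$, this is $O(\mathcal R(N,T,V))$. In the setting of \citet{MW24} it is $O(N\sqrt T)$ if $\underline p$ is a positive constant. If zero prices are allowed, then $B=O(\sqrt N)$ and the bound is still $O(N^{3/2}\sqrt T)$. The policy updates its price distribution $O(\ln T)$ times. Each update solves $O(M\ln T)$ convex programs of size polynomial in $N$, $M$ and $T$.

We sketch the proof here and give it in Section~\ref{app:upper}. By Lemma~\ref{lem:est}, the quantity $T_s\E\mathcal E_s$ is at most a term of order $\sqrt{T_s}$ plus a multiple of the deviation in epoch $s$. Lemma~\ref{lem:step} bounds $\sum_sT_s\E\Delta(c_s)$ by the sum of these quantities. By Lemmas~\ref{lem:gap} and~\ref{lem:cost}, the same sum controls the lost revenue and the number of periods lost to a stock-out.

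\section{Lower Bounds}\label{sec:lower}

The hard instances have one customer per period, who buys at most one unit of one product. Take $\mP=[1,3]^N$ and one resource with $a_1=\one$ and $\gamma_1=2$, which never runs out. Then $B_r=3$, $B=1$ and $\bar N=N$. Write $x=p-2\one$, and use the normalized inner product $(x,x')=N^{-1}\sum_ix_ix_i'$ with norm $|x|$.

Let $\beta$ be a function with values in $[-\frac14,\frac14]$ that vanishes for $|x|>\frac12$. The \emph{curve with perturbation $\beta$} has purchase probabilities
\begin{equation}\label{eq:family}
D^\beta_i=\frac1{4N}\Big(2-x_i+\frac{\beta(x)}{Z(x)}(1-x_i^2)\Big),\qquad Z(x)=\frac1N\sum_{i=1}^N(2+x_i)(1-x_i^2),
\end{equation}
where $\beta/Z$ is read as $0$ if $\beta=0$. Its revenue is $1+(\beta(x)-|x|^2)/4$.

Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. The reference curves have perturbations
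\[
\beta_v(x)=2\psi(|x|^2/r^2)\,(v,x),\qquad 0<r\le\tfrac12,\quad v\in\{\pm\eta r\}^N\cup\{0\}.
\]

\begin{lemma}\label{lem:family}
There is an absolute constant $\eta\in(0,1/20]$ for which the following hold.
\begin{enumerate}
\item The reference curves satisfy Assumptions~\ref{as:bdd}--\ref{as:fluid} with parameters that depend only on $N$, and the ratios \eqref{eq:ratios} are bounded by an absolute constant. The optimum is $x=v$, and $f(p^*)-f(p)\ge|x-v|^2/8$.
\item At any price, the outcome laws of two curves \eqref{eq:family} have Kullback--Leibler (KL) divergence at most $(\beta(x)-\beta'(x))^2$. Their values of $h_0$ and of $h_1$ differ by at most $|\beta(x)-\beta'(x)|/8$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. For all $N,T\ge1$ and $V\ge0$, and every policy $\pi$ (which may know $V$), some environment with budget $V$ around one of these reference curves has
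\[
\reg(\pi)\ge c_*\min\{T,\ \mathcal R(N,T,V)\}.
\]
For stationary environments, $D_1=\dots=D_T$, the same holds with $\ln(2+V^2/T)$ as the logarithm in \eqref{eq:rate}.
\end{theorem}

Regret never exceeds $B_rT$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give minimax regret $\Theta(\min\{T,\mathcal R(N,T,V)\})$ over instances in which $B_r$, $B$, $\bar N/N$ and the ratios \eqref{eq:ratios} are bounded by a large enough constant. The stationary bound has the same order when $V\le\sqrt{NT}$ or $V\ge N\sqrt T$. In between, it is smaller by a factor of at most $O(\sqrt{\ln(2N)})$.

\begin{proposition}\label{prop:det}
Let a deterministic policy have regret $R$ on the exact curve with $\beta=0$. For each $r$ and each $v\in\{\pm\eta r\}^N$, there is an environment with reference $\beta_v$ and budget $\sqrt{RT}$ in which its regret is at least $\eta^2r^2T/8$.
\end{proposition}

For fixed $N$ and $r$, a deterministic policy with $R=\widetilde O(\sqrt T)$ thus has linear regret at $V=\widetilde O(T^{3/4})$, where MS-NRM has regret $\widetilde O(T^{3/4})$. PD-NRM is deterministic, so no sharper analysis of it could give Theorem~\ref{thm:upper}.

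\section{Conclusion}

A single policy attains the optimal regret of blind NRM at every level of model error and for any consumption matrix. It combines random experiments at all scales with a penalized price update that recovers from any starting point.

Several questions remain. Our numerical constants are large, and we have not tested the policy empirically. The policy needs bounds on the regularity parameters and an interior optimal price. For stationary misspecification, a gap of up to $\sqrt{\ln(2N)}$ remains when $\sqrt{NT}<V<N\sqrt T$.

\begin{thebibliography}{99}\small
\bibitem[Anthony and Shawe-Taylor(1993)]{AS93} M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 1993.
\bibitem[Bakhtiari et~al.(2026)]{BJLR26} A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
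\bibitem[Balseiro et~al.(2023)]{BLM23} S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 2023.
\bibitem[Besbes and Zeevi(2012)]{BZ12} O. Besbes, A. Zeevi. Blind network revenue management. \emph{Operations Research}, 2012.
\bibitem[Boucheron et~al.(2013)]{BLM13} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chen et~al.(2019)]{CJD19} Q. Chen, S. Jasin, I. Duenyas. Nonparametric self-adjusting control for joint learning and optimization of multiproduct pricing with finite resource capacity. \emph{Mathematics of Operations Research}, 2019.
\bibitem[Chen and Shi(2023)]{CS23} Y. Chen, C. Shi. Network revenue management with online inverse batch gradient descent method. \emph{Production and Operations Management}, 2023.
\bibitem[Chen and Wang(2023)]{CW23} X. Chen, Y. Wang. Robust dynamic pricing with demand learning in the presence of outlier customers. \emph{Operations Research}, 2023.
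\bibitem[Drusvyatskiy and Lewis(2018)]{DL18} D. Drusvyatskiy, A. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Mathematics of Operations Research}, 2018.
\bibitem[Fatkhullin et~al.(2024)]{FHH24} I. Fatkhullin, N. He, Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
\bibitem[Gallego and van Ryzin(1997)]{GvR97} G. Gallego, G. van Ryzin. A multiproduct dynamic pricing problem and its applications to network yield management. \emph{Operations Research}, 1997.
\bibitem[Gluskin(1989)]{G89} E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sbornik}, 1989.
\bibitem[Gupta et~al.(2019)]{GKT19} A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. \emph{COLT}, 2019.
\bibitem[Hardt and Rothblum(2010)]{HR10} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
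\bibitem[Ito(2020)]{I20} S. Ito. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. \emph{AISTATS}, 2020.
\bibitem[Lattimore et~al.(2020)]{LSW20} T. Lattimore, C. Szepesv\'ari, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Lepski(1990)]{L90} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 1990.
\bibitem[Liu et~al.(2024)]{LTWW24} H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. \emph{NeurIPS}, 2024.
\bibitem[Loginov et~al.(2026)]{L26} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
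\bibitem[Lykouris et~al.(2018)]{LMP18} T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. \emph{STOC}, 2018.
\bibitem[Miao and Wang(2021)]{MW21} S. Miao, Y. Wang. Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. Working paper, 2021.
\bibitem[Miao and Wang(2024)]{MW24} S. Miao, Y. Wang. Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467.
\bibitem[Risteski and Li(2016)]{RL16} A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NIPS}, 2016.
\bibitem[Shamir(2013)]{S13} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem[Singer and Vondr\'ak(2015)]{SV15} Y. Singer, J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. \emph{NIPS}, 2015.
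\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Supplementary material: proofs\end{center}

We write $\E_t$ for expectation given everything before the seller's draw in period $t$, including $D_t$ and the current directions. To analyze MS-NRM we let it continue after a stock-out on the fictitious data $y_t=D(p_t)$, with $\varepsilon_t=0$. Revenue from those periods is subtracted in Section~\ref{app:upper}.

\section{Proofs of results in Section~\ref{sec:fluid}}

Put $\lambda_j=\lambda_j^*\gamma_j/B_r$ and $\Lambda=\sum_j\lambda_j$. Then $\Lambda\le h_0(p^*)\le1$. The Lagrangian in Assumption~\ref{as:fluid} is strongly concave and, since $Ad^*\le\gamma$, attains its maximum $\phi(d^*)$ at $d^*$. Hence
\begin{equation}\label{eq:lag}
h_0(p)\le h_0(p^*)+\sum_{j=1}^M\lambda_j(h_j(p)-1)-\frac{\sigma_\phi}{2B_r}\|D(p)-d^*\|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:fluid}}

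By \eqref{eq:lag}, $h_{t0}(p)\le(h_0(p^*)-\Lambda)+\sum_j\lambda_jh_{tj}(p)+2\varepsilon_t$. Sum over the periods in which sales are open and take expectations. The first term is nonnegative, and the sum of $z_{tj}$ over these periods is at most $T+B$. Thus
\[
\rwd/B_r\le T(h_0(p^*)-\Lambda)+\Lambda(T+B)+2V\le Th_0(p^*)+B+2V .
\]

\subsection{Proof of Lemma~\ref{lem:gap}}

The bound $h_0(p^*)-h_0(p)\le\Delta(p)$ holds by definition. By \eqref{eq:lag} and $\Lambda\le1$,
\begin{equation}\label{eq:growth}
\Delta(p)\ge\max_{j\in[M]}(h_j(p)-1)_++\frac{\sigma_\phi}{2B_r}\|D(p)-d^*\|^2 .
\end{equation}
With Assumption~\ref{as:conc} this gives the other two lower bounds. Since $\Delta(p^*)=0$, we also have $\Delta(p)\le3G\|p-p^*\|\le3G\sqrt{2\Delta(p)/\mu}$, so $\Delta(p)\le18G^2/\mu$.

Let $p_\alpha=D^{-1}((1-\alpha)D(p)+\alpha d^*)$. The function $\Delta\circ D^{-1}$ is convex, so $\Delta(p_\alpha)\le(1-\alpha)\Delta(p)$. Finally $\|p_\alpha-p\|\le\alpha\|D(p)-d^*\|/\sigma_D$, and \eqref{eq:growth} gives the last claim.

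\section{Proofs of results in Section~\ref{sec:alg}}

We use two published inequalities.
\begin{itemize}
\item[(F1)] If $X$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz, then $\E e^{\lambda(F(X)-\E F(X))}\le e^{\lambda^2\ell^2/2}$ for all $\lambda\in\R$ \citep[Theorem~5.5]{BLM13}.
\item[(F2)] Let $P_m$ be the empirical law of $m$ independent draws from $P$. Consider a class of sets of VC dimension at most $k\le2m$. With probability at least $1-4(2em/k)^ke^{-ma^2/4}$, every set $H$ in the class satisfies $P_m(H)\ge P(H)-a\sqrt{P(H)}$. This is Vapnik's relative deviation bound \citep{AS93} combined with Sauer's lemma. We apply it only to halfspaces.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:dir}}

The law of $\theta$ and the set $K_u$ are invariant under sign changes of coordinates. So assume $v\ge0$ and $v\ne0$, and choose $w\in K_u$ with $w\ge0$ and $\langle v,w\rangle=\|v\|_u^*$. Put $a=\sqrt{q/N}\,w$. Then $0\le a_i\le b$ and $\|a\|\le u\sqrt{q/N}\le u$.

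The number $\clip(a_i+X_i)+\clip(a_i-X_i)$ is the length of $[X_i-a_i,X_i+a_i]\cap[-b,b]$. It is nonnegative, and it is at least $a_i$ if $|X_i|\le b$. Therefore
\[
\langle v,\clip(a+X)\rangle+\langle v,\clip(a-X)\rangle\ge\langle v,a\rangle-\sum_iv_ia_i\one\{|X_i|>b\}.
\]
Since $u/\sqrt N\le b$, we have $\Pr(|X_i|>b)\le1/3$. By Markov's inequality, the right side is at least $\langle v,a\rangle/3$ with probability at least $1/2$. Also $\Pr(\|X\|>2u)\le1/4$.

So with probability at least $1/4$, one of the vectors $\clip(a\pm X)$ has inner product at least $\langle v,a\rangle/6$ with $v$ and has norm at most $3u$. Projection onto the ball shrinks it by a factor of at most $3$. Let $H=\{y:\langle v,\theta_u(y)\rangle\ge\langle v,a\rangle/18\}$. By the symmetry of $X$, we get $\Pr(a+X\in H)\ge1/8$.

The density of $a+X$ with respect to the law of $X$ has second moment $e^{N\|a\|^2/u^2}\le e^q$. Cauchy--Schwarz now gives $1/64\le e^q\Pr(X\in H)$.

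\subsection{Proof of Lemma~\ref{lem:est}}

In Steps 1 and 2 we fix $i\in[I]$ and drop the index from $q_i,k_i,m_i,u_i$. Put $\vartheta=\delta_i/\sqrt N$. Table~\ref{tab} gives $u\le\sqrt Nb$ and
\begin{equation}\label{eq:par}
\frac{2em}k\le e^{13q},\qquad n_i\vartheta^2=\frac43\cdot\frac{16^i}{8^qi}\,B^2\ge B^2,\qquad\sqrt q\,\vartheta\le\delta_i\le1 .
\end{equation}

\emph{Step 1: the directions detect every vector.} Halfspaces have VC dimension $N+1\le k$. Apply (F2) with $a=\sqrt{p_0}/2$, where $p_0=e^{-q}/64$. Since $ma^2/4=8(8/e)^qk\ge23qk$, the failure probability is at most $4e^{-10qk}\le e^{-k}$. Outside this failure, each halfspace of probability at least $p_0$ contains at least $mp_0/2\ge k$ directions. By Lemma~\ref{lem:dir},
\begin{equation}\label{eq:design}
\|(\langle v,\theta_{il}\rangle)_l\|_{(k)}\ge\tfrac1{18}\sqrt{q/N}\,\|v\|_u^*\qquad\text{for all }v\in\R^N .
\end{equation}

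\emph{Step 2: residuals of the true gradient.} Fix $j$ and define
\[
\rho(p)=h_j(p)-h_j(c)-\langle\nabla h_j(c),p-c\rangle,\qquad
F(\theta)=\tfrac12\big[\rho(x(\theta)+\theta)-\rho(x(\theta)-\theta)\big].
\]
Under $\E_t$, the contribution of period $t$ to $Y_{jil}$ has mean $[h_{tj}(x(\theta_{il})+\theta_{il})-h_{tj}(x(\theta_{il})-\theta_{il})]/(2n)$. Let $\xi_l$ be the sum of the centered contributions. Then
\begin{equation}\label{eq:resid}
\big|Y_{jil}-\langle\nabla h_j(c),\theta_{il}\rangle-F(\theta_{il})-\xi_l\big|\le\bar\varepsilon .
\end{equation}

The map $x(\cdot)$ is even and $1$-Lipschitz, and $\|x(\theta)-c\|\le\|\theta\|$. The maps $\theta\mapsto x(\theta)\pm\theta$ are thus $2$-Lipschitz on $K_u$. Their values lie in $\mP$ within distance $2u$ of $c$, where $\rho$ is $2Lu$-Lipschitz. So $F$ is odd and $4Lu$-Lipschitz. As a function of the underlying standard Gaussian vector, $F(\theta_{il})$ is odd and has Lipschitz constant $4Lu^2/\sqrt N=4\vartheta$. With $\lambda=\sqrt q/\vartheta$, (F1) gives $\E e^{\pm\lambda F(\theta_{il})}\le e^{8q}$.

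Fix $\chi\in\{-1,0,1\}^m$ with exactly $k$ nonzero entries. Then $\sum_l\chi_l\xi_l=\sum_t(W_t-\E_tW_t)$, where $W_t=\one\{i_t=i\}\chi_{l_t}\sigma_tz_{tj}/n_i$. By \eqref{eq:par},
\[
|\lambda W_t|\le\frac{\lambda B}{n_i}\le\frac{\sqrt q\,\vartheta}B\le1,\qquad
\lambda^2\E_tW_t^2\le\frac{\lambda^2kB^2}{nn_i}\le\frac{kq}n .
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E_te^{\lambda(W_t-\E_tW_t)}\le e^{kq/n}$. Given the directions, the mean of $\exp(\lambda\sum_l\chi_l\xi_l)$ is therefore at most $e^{kq}$. The directions are independent, so
\[
\E\exp\Big(\lambda\sum_l\chi_l\big(F(\theta_{il})+\xi_l\big)\Big)\le e^{9kq}.
\]
There are at most $(2em/k)^k\le e^{13kq}$ choices of $\chi$. Markov's inequality and a union bound show that, with probability at least $1-e^{-k}$,
\begin{equation}\label{eq:noise}
\|(F(\theta_{il})+\xi_l)_l\|_{(k)}\le23\sqrt q\,\vartheta=23\sqrt{q/N}\,\delta_i .
\end{equation}

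\emph{Step 3: the choice of scale.} Say that level $i$ \emph{fails} if \eqref{eq:design} fails or \eqref{eq:noise} fails for some $j$. This has probability at most $(M+2)e^{-6\bar Ni}\le64^{-i}$. Call level $i$ \emph{reliable} if it does not fail and $\bar\varepsilon\le\sqrt{q_i/N}\,\delta_i$. By \eqref{eq:resid} and \eqref{eq:noise}, at a reliable level $\nabla h_j(c)\in S_{ji}$ for all $j$.

Let $i^*\in[I+1]$ be the least index such that all levels from $i^*$ to $I$ are reliable. Fix any $q\in[N]$. If $i^*>q$, then level $i=i^*-1$ is unreliable and has $q_i\ge q$. So it fails, or $\delta_i<\sqrt{N/q}\,\bar\varepsilon$. In every case
\begin{equation}\label{eq:istar}
\delta_{i^*}\le32^q\delta+32\sqrt{N/q}\,\bar\varepsilon+32\sum_{i=1}^I\delta_i\one\{i\text{ fails}\}.
\end{equation}
The last sum has mean at most $\delta\sum_i2^{-i}\le\delta$.

Let $v=\hat g_j-\nabla h_j(c)$, and suppose first that $i^*\le I$. The intersection that starts at $i^*$ contains $\nabla h_j(c)$. The algorithm therefore selects an index at most $i^*$, and $\hat g_j\in S_{ji^*}$. With $u=u_{i^*}$, the triangle inequality and \eqref{eq:design} give $\|v\|_u^*\le18\cdot48\,\delta_{i^*}=864\,\delta_{i^*}$. For $p\in\mP$, the vector $p-c$ lies in $K_u$ dilated by $(\overline p-\underline p)/b+\|p-c\|/u$. Since $\delta_{i^*}/u=\sqrt{L\delta_{i^*}}$,
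\[
|\langle v,p-c\rangle|\le864\,\delta_{i^*}\Big(\frac{\overline p-\underline p}b+\frac{\|p-c\|}u\Big)\le C\delta_{i^*}+\frac L2\|p-c\|^2 .
\]
If $i^*=I+1$, then $\delta_{i^*}>1\wedge NLb^2$. The same final bound then follows from $|\langle v,p-c\rangle|\le2G\|p-c\|\le2G^2/L+\frac L2\|p-c\|^2$.

Adding the Taylor remainder of $h_j$ proves \eqref{eq:model} with $\mathcal E=C\delta_{i^*}+\max_j|\hat h_j-h_j(c)|$. Up to an error of at most $\bar\varepsilon$, the difference $\hat h_j-h_j(c)$ is a sum of $n$ martingale differences. Each has conditional range at most $2B/n$, because $\nu_0\ge1/2$. Hoeffding's lemma gives
\[
\E\max_j|\hat h_j-h_j(c)|\le\E\bar\varepsilon+B\sqrt{2\ln(2M+2)/n}\le\E\bar\varepsilon+\delta .
\]
Together with \eqref{eq:istar}, this proves the bound on $\E\mathcal E$.

\subsection{Proof of Lemma~\ref{lem:cost}}

For $\theta\in K_{u_i}$, the average of $h_j(x(\theta)\pm\theta)$ is within $Lu_i^2/2=\delta_i/2$ of $h_j(x(\theta))$. So we may take
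\[
\zeta=\sum_{i=1}^I\frac{\nu_i}{m_i}\sum_{l=1}^{m_i}\Big(\frac{\delta_i}2+G\|x(\theta_{il})-c\|\Big).
\]
A coordinate of $c$ is moved only if it is within $b$ of an endpoint. It is then at least $b$ away from the same coordinate of $p^*$. Thus $|x(\theta)-c|\le|\theta|\,|c-p^*|/b$ in each coordinate. Each coordinate of $\theta_{il}$ has second moment at most $u_i^2/N$. Using $G/(\sqrt Nb)\le CL$ and Lemma~\ref{lem:gap},
\[
G\,\E\|x(\theta_{il})-c\|\le\frac{Gu_i\|c-p^*\|}{\sqrt Nb}\le CL\big(u_i^2+\|c-p^*\|^2\big)\le C\big(\delta_i+\Delta(c)\big).
\]
The lemma follows because $\sum_{i\ge1}\nu_i\delta_i\le\delta$.

\subsection{Proof of Lemma~\ref{lem:step}}

By \eqref{eq:model}, the objective that defines $c_{s+1}$ is at most $\Psi(h(p))+3\mathcal E_s$ and at least $\Psi(h(p))-3\mathcal E_s-6L\|p-c_s\|^2$. Compare $c_{s+1}$ with the point $p_\alpha$ that Lemma~\ref{lem:gap} gives for $p=c_s$:
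\[
\Delta(c_{s+1})\le\Delta(p_\alpha)+6L\|p_\alpha-c_s\|^2+6\mathcal E_s\le\big(1-\alpha+12\alpha^2L/\mu\big)\Delta(c_s)+6\mathcal E_s .
\]
Take $\alpha=\mu/(24L)$.

\section{Proof of results in Section~\ref{sec:regret}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $q\in[N]$. Put $R_0=B\sqrt{N\bar NT}$ and $\Gamma=32^qR_0+V\sqrt{N/q}$. Let $S$ be the last epoch, which may be cut short. The lengths grow geometrically, so $\sum_{s\le S}\sqrt{T_s}\le C\sqrt T$. Lemma~\ref{lem:est} then gives $\sum_{s<S}T_s\E\mathcal E_s\le C\Gamma$.

Let $b_s=(1+\omega)^s\E\Delta(c_s)$. By Lemma~\ref{lem:step}, $b_{s+1}\le(1-\omega)b_s+12T_s\E\mathcal E_s$. By Lemma~\ref{lem:gap}, $b_0\le C$. Summing the recursion,
\[
\sum_{s\le S}T_s\E\Delta(c_s)\le2\sum_{s\le S}b_s\le\frac2\omega\Big(b_0+12\sum_{s<S}T_s\E\mathcal E_s\Big)\le C\Gamma .
\]
For $t$ in epoch $s$ let $\ell_t=\Delta(c_s)+\zeta_s+\varepsilon_t\ge0$, with $\zeta_s$ from Lemma~\ref{lem:cost}. That lemma and the last display give $\E\sum_{t\le T}\ell_t\le C\Gamma$. By Lemmas~\ref{lem:gap} and~\ref{lem:cost},
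\[
\E_tz_{t0}\ge h_0(p^*)-\ell_t,\qquad\E_tz_{tj}\le1+\ell_t\quad(j\in[M]).
\]
Let $W=\max_{j\in[M]}\max_{t'\le T}|\sum_{t\le t'}(z_{tj}-\E_tz_{tj})|$. The maximal Azuma--Hoeffding inequality gives $\Pr(W>a)\le2Me^{-2a^2/(B^2T)}$, so $\E W\le CR_0$.

Let $\tau$ be the last period with sales. If $\tau<T$, then $\sum_{t\le\tau}z_{tj}\ge T$ for some $j$. In all cases, therefore, $T-\tau\le\sum_{t\le T}\ell_t+W$. Since $z_{t0}\le1$,
\[
\frac{\rwd}{B_r}\ge\E\sum_{t\le T}z_{t0}-\E(T-\tau)\ge Th_0(p^*)-2\E\sum_{t\le T}\ell_t-\E W\ge Th_0(p^*)-C\Gamma .
\]
With Proposition~\ref{prop:fluid} this proves \eqref{eq:var}.

For the second claim let $\ell=\ln(2+NV^2/R_0^2)$ and $q=N\wedge\lceil\ell/14\rceil$. Then $N/q\le1+14N/\ell$. Also $32^q\le32e^{\ell/4}\le32e^{\ell/2}/\sqrt\ell$, so $32^qR_0\le32(2R_0+V\sqrt{N/\ell})$. Hence \eqref{eq:var} is at most $CB_r(R_0+V\sqrt{1+N/\ell})$, which is the stated bound.

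\section{Proofs of results in Section~\ref{sec:lower}}

In this section $C$ and $c$ denote positive absolute constants.

\subsection{Proof of Lemma~\ref{lem:family}}

We begin with part 2. Only $|x|\le1/2$ matters, and there $Z\ge1-|x|^2\ge3/4$, so $|\beta/Z|\le1/3$. Each purchase probability is at least $1/(6N)$, and the no-purchase probability is at least $3/16$. Changing $\beta(x)$ by $a$ changes the former by at most $|a|/(3N)$ and the latter by at most $|a|/4$. The KL divergence is at most the $\chi^2$ divergence, which is at most $(\frac23+\frac13)a^2$. The changes in $h_0$ and $h_1$ are at most $|a|/12$ and $|a|/8$.

For part 1, take gradients and Hessians with respect to $(\cdot,\cdot)$, so that $\nabla=(N\partial_i)_i$. On the cube $[-1,1]^N$ define
\[
[F]=\sup_x\big(|F(x)|+\|\nabla F(x)\|_\infty+\|\nabla^2F(x)\|_{\mathrm{op}}\big).
\]
Since $|\cdot|\le\|\cdot\|_\infty$, the product rule gives $[F_1F_2]\le C[F_1][F_2]$. An average $N^{-1}\sum_iP_i(x_i)$ of cubic polynomials with bounded coefficients has $[\,\cdot\,]\le C$. Moreover
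\[
\nabla\beta_v=2\psi v+\frac{4\psi'(v,x)}{r^2}x,\qquad
\nabla^2\beta_v=\frac{4\psi'}{r^2}\big(v\otimes x+x\otimes v+(v,x)\mathrm{Id}\big)+\frac{8\psi''(v,x)}{r^4}x\otimes x,
\]
where $\psi,\psi',\psi''$ are evaluated at $|x|^2/r^2$. On the support we have $|x|\le r$ and $\|x\|_\infty\le1$, and also $\|v\|_\infty\le\eta r$. So $[\beta_v]\le C\eta$. As $Z\ge3/4$ there, $s=\beta_v/Z$ satisfies $[s]\le C\eta$ too. It follows that $[h_0],[h_1]\le C$. In Euclidean terms, $G=C/\sqrt N$ and $L=C/N$.

\emph{Invertibility and image.} Write $D=(2\one-\Xi(x))/(4N)$, where $\Xi(x)_i=x_i-s(x)(1-x_i^2)$. The map $\Xi-\mathrm{id}$ is $C\eta$-Lipschitz. For small $\eta$, $\Xi$ therefore changes distances by a factor in $[\frac12,\frac32]$, and we can take $\sigma_D=1/(8N)$.

For $|a|\le1/3$, the map $t\mapsto t-a(1-t^2)$ is an increasing bijection of $[-1,1]$. So $\Xi$ maps the cube into itself. Given $x'$ in the cube, let $x_a$ be its coordinatewise preimage under this bijection. The intermediate value theorem gives $a\in[-\frac13,\frac13]$ with $s(x_a)=a$, and then $\Xi(x_a)=x'$. Thus the image of $D$ is a cube.

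\emph{Concavity.} For $\lambda\in\R^N$ with $\|\lambda\|_\infty\le3$,
\begin{equation}\label{eq:hardlag}
4\big(f-\langle\lambda,D\rangle\big)=4-|x|^2-(\lambda,2\one-x)+E_\lambda(x),\qquad E_\lambda=\beta_v-\frac sN\sum_i\lambda_i(1-x_i^2),
\end{equation}
and $[E_\lambda]\le C\eta\le1$ for small $\eta$. The Hessian of \eqref{eq:hardlag} is therefore at most $-\mathrm{Id}$. Fix $x$. The continuous map $\lambda\mapsto2x-\nabla E_\lambda(x)$ sends $\{\|\lambda\|_\infty\le3\}$ into itself, so it has a fixed point. For this $\lambda$ the gradient of \eqref{eq:hardlag} vanishes at $x$. If $d,d'$ are the demand rates at $x,x'$, then
\[
\phi(d')-\phi(d)-\langle\lambda,d'-d\rangle\le-\tfrac18|x'-x|^2\le-\tfrac N2\|d'-d\|^2 .
\]
So we can take $\sigma_\phi=N$, and $\mu\ge c/N$.

\emph{Optimum.} Near $x=v$ we have $4f=4+|v|^2-|x-v|^2$. The Hessian bound with $\lambda=0$ gives $f(p^*)-f(p)\ge|x-v|^2/8$. Assumption~\ref{as:fluid} holds with $b=1/4$ and $\lambda^*=0$. All four ratios \eqref{eq:ratios} are now bounded.

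\subsection{Proof of Theorem~\ref{thm:lower}}

Stock never runs out, so we may assume that the policy never closes sales. In Steps 1, 3 and 4, $v$ is uniform on $\{\pm\eta r\}^N$, so that $|v|=\eta r$. It is enough to bound the average regret. In Steps 2--4 we assume $V>0$.

\emph{Step 1: the term $N\sqrt T$.} Use the exact curve $\beta_v$ with $r^2=\min\{1/4,N/\sqrt T\}$. Let $v^i$ be $v$ with coordinate $i$ flipped. For every $x$,
\[
\sum_i\big(\beta_v(x)-\beta_{v^i}(x)\big)^2\le16\eta^2r^4/N .
\]
By Lemma~\ref{lem:family} and the chain rule, the KL divergence between the histories under $v$ and $v^i$, averaged over $i$, is at most $16\eta^2r^4T/N^2\le1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$. So for each $t$, the average over $i$ of $\Pr(x_{ti}v_i\le0)$ is at least $1/4$. Hence $\E|x_t-v|^2\ge\eta^2r^2/4$, and the regret is at least $\eta^2r^2T/32\ge c\min\{T,N\sqrt T\}$.

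\emph{Step 2: the term $V$.} Take the reference $v=0$ and put $a=\min\{1/4,V/T\}$. In every period use the perturbation $a\one\{x=x^\dagger\}$, where $x^\dagger$ is drawn once, uniformly from $[-\sqrt{a/2},\sqrt{a/2}]^N$. The budget is at most $V$. Almost surely the policy never posts $x^\dagger$, so it earns at most $1$ per period. Posting $x^\dagger$ earns at least $1+a/8$. The regret is at least $c\min\{T,V\}$.

\emph{Step 3: the amplified term.} Let
\[
K=\Big\lfloor\frac N{80\big(3+\ln(2+V^2/(NT))\big)}\Big\rfloor .
\]
If $K<6400$, the second term of \eqref{eq:rate} is $O(V)$ and Steps 1 and 2 suffice. Otherwise set
\[
r^2=\min\{1/4,\ V\sqrt K/T\},\qquad\varsigma=\eta r/\sqrt K,\qquad\nu=r^4/N .
\]
Write $\hat x=x/|x|$, with $\hat0=0$. The environment keeps an approximation $w_t$ of $v$, starting from $w_1=0$. Let $k_t(x)$ be $(v-w_t,\hat x)/\varsigma$ rounded toward zero to an integer. In period $t$ the perturbation is
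\[
\tilde\beta_t(x)=2\psi(|x|^2/r^2)\big[(w_t,x)+\varsigma k_t(x)|x|\big].
\]
After the period the environment draws an independent $J_t\sim\mathrm{Bernoulli}(\nu)$ and sets $w_{t+1}=w_t+J_t\varsigma k_t\hat x_t$, where $k_t=k_t(x_t)$.

By construction,
\begin{equation}\label{eq:close}
|\tilde\beta_t(x)-\beta_v(x)|\le2\psi(|x|^2/r^2)\,\varsigma|x|\le2\eta r^2/\sqrt K ,
\end{equation}
so the budget is at most $V$ under every policy. Rounding toward zero gives $|v-w_{t+1}|^2\le|v-w_t|^2-J_t\varsigma^2k_t^2$. Hence $|w_t|\le2\eta r$, and all perturbations used in this step lie in $[-\frac14,\frac14]$. Since $J_t$ is independent of $k_t$, we also get
\begin{equation}\label{eq:updates}
\sum_tJ_tk_t^2\le K,\qquad\E\sum_tk_t^2\le K/\nu .
\end{equation}

Let $\mathcal T$ consist of the policy's random seed and the sequence $(y_t,J_t,J_tk_t)_{t\le T}$. Both $x_t$ and $w_t$ are determined by the part of $\mathcal T$ before period $t$. We bound the mutual information $\mathrm I(v;\mathcal T)$ by the chain rule. The seed and the $J_t$ contribute nothing.

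The contribution of $y_t$ is at most its expected KL divergence from any law determined by the past. Use the law with perturbation value $2\psi(|x_t|^2/r^2)(w_t,x_t)$. By Lemma~\ref{lem:family} and \eqref{eq:updates}, the $y_t$ contribute at most
\[
4\varsigma^2r^2\,\E\sum_tk_t^2\le4\eta^2N\le N/80 .
\]
The contribution of $J_tk_t$ is at most its conditional entropy. This is at most $\E[J_t\ln(1/Q(k_t))]$ for any law $Q$ on $\mathbb Z$. Take $Q(k)=\frac{1-a}{1+a}a^{|k|}$ with $a=1/(2+T\nu/K)$. We have $\ln\frac{1+a}{1-a}\le3a$, $|k_t|\le k_t^2$ and $T\nu/K\le V^2/(NT)$. By \eqref{eq:updates}, these terms contribute at most
\[
3aT\nu+K\ln(1/a)\le K\big(3+\ln(2+V^2/(NT))\big)\le N/80 .
\]
Thus $\mathrm I(v;x_t)\le N/40$ for every $t$.

Let $X(x)=\sqrt N(\hat v,\hat x)$ and $U(x)=X(x)_+^2/N\in[0,1]$. For fixed $x$, $X(x)$ is a Rademacher sum of variance at most one. So $\E e^{X^2/4}\le\sqrt2$, and by symmetry $\E e^{NU/4}\le(1+\sqrt2)/2$. The Donsker--Varadhan inequality gives
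\[
\E U(x_t)\le\frac4N\Big(\mathrm I(v;x_t)+\ln\frac{1+\sqrt2}2\Big)\le\frac78 .
\]
By \eqref{eq:close}, every $x$ satisfies
\[
\tilde\beta_t(x)-|x|^2\le\big((v,\hat x)_++\varsigma\big)^2\le|v|^2\big(U(x)+3/\sqrt K\big),
\]
whereas $\tilde\beta_t(v)-|v|^2\ge|v|^2(1-2/\sqrt K)$ for every value of $w_t$. Compared with always posting $v$, the policy loses at least
\[
\frac{T|v|^2}4\Big(\frac18-\frac5{\sqrt K}\Big)\ge\frac{\eta^2r^2T}{64}\ge c\min\{T,V\sqrt K\}.
\]
Since $K\ge cN/\ln(2+V^2/(NT))$, Steps 1--3 prove the first claim.

\emph{Step 4: stationary environments.} The environments of Steps 1 and 2 are stationary. Let $q=8\ln(2+V^2/T)$. If $q\ge N$, those two steps suffice. Otherwise put $r^2=\min\{1/4,(V/T)\sqrt{N/q}\}$, and in every period use $\tilde\beta=\beta_v\one\{X^2>q\}$. We have $|\beta_v|\le2\eta r^2|X|/\sqrt N$, so the budget is at most $V$. Since $X(v)^2=N>q$, posting $v$ earns $1+|v|^2/4$. Any $x$ earns at most $1+|v|^2U(x)/4$.

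Let $P_0$ be the joint law of $v$ and the history when the perturbation is zero. Under $P_0$ the prices are independent of $v$, so $\E_0U(x_t)\le1/2$. We have $X^2\one\{X^2>q\}\le3e^{-q/8}e^{X^2/4}$. By Lemma~\ref{lem:family}, the divergence of $P_0$ from the actual joint law $P$ satisfies
\[
\mathrm{KL}(P_0\|P)\le\sum_t\E_0\tilde\beta(x_t)^2\le\frac{17\eta^2r^4T}N\,e^{-q/8}\le\frac18 .
\]
Pinsker's inequality gives $\E U(x_t)\le3/4$ under $P$. The regret is at least $\eta^2r^2T/16\ge c\min\{T,V\sqrt{N/q}\}$, which proves the second claim.

\subsection{Proof of Proposition~\ref{prop:det}}

The environment can compute from the past the point $x_t$ that the given policy would post. It uses $\beta_v$, but sets the value at $x_t$ to zero. It stops doing so for good as soon as the total deviation would exceed $\sqrt{RT}$. Each modification costs at most $|\beta_v(x_t)|/8\le|x_t|/8$. Periods in which the policy closes sales need no modification and are left out of the sums below.

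Until the environment stops, the run can be coupled with the run on the curve $\beta=0$. On that curve $\E\sum_t|x_t|^2\le4R$, so $\E\sum_t|x_t|/8\le\sqrt{RT}/4$. By Markov's inequality, with probability at least $3/4$ the environment never stops. On this event the policy's conditional mean revenue is at most $1$ in every period. It is always at most $1+|v|^2/4$.

A policy that knows the environment can post points arbitrarily close to $v$ that differ from $x_t$. Its revenue per period is then arbitrarily close to $1+|v|^2/4$. The regret is therefore at least $\frac34\cdot T|v|^2/4\ge\eta^2r^2T/8$.

\end{document}
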